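# Exact ergodic diffeomorphisms for variational flows with smooth positive targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous MixFlow converges to its target when its flow map is an ergodic, measure-preserving diffeomorphism. Existing constructions for continuous targets give up exactness or continuity, and their ergodicity is generally assumed. We construct such a diffeomorphism for every strictly positive $C^\infty$ density on $\mathbb R^d$ known up to a constant. The map acts on an augmented space, is $C^\infty$, preserves the augmented target exactly, and is mixing. It can be built from random-walk, Langevin or Hamiltonian proposals with any maximal step size, and it needs no tail condition or derivative bound. In exact arithmetic, the map and its inverse use finitely many proposals at every point, and at most one on average under the target. The resulting MixFlows converge in total variation from every reference density. We also prove that no exact map that moves the state and varies continuously with the target can use a uniformly bounded number of evaluations. Our convergence results are asymptotic and give no rate.

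## 1 Introduction

Variational flows provide independent samples and a tractable density, while Markov chain Monte Carlo (MCMC) provides convergence without optimization. MixFlows [1] aim to have both by averaging the pushforwards of a reference distribution under the iterates of one map. Their convergence theorem asks that this map be an ergodic and measure-preserving (e.m.p.) diffeomorphism. The method therefore rests on one question: *can such a map be computed from pointwise evaluations of an unnormalized density?*

Each of the three requirements is an obstacle. Smooth dynamics defined by differential equations [1–3] lose exact invariance when discretized. A Metropolis–Hastings (MH) correction restores invariance and can be made invertible [4–6], but the resulting map jumps wherever the accept/reject decision changes. Finally, a deterministic map has no fresh noise with which to prove ergodicity.

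Xu and Campbell [6], whose work is our starting point, obtain exact invertible maps from general involutive MCMC kernels. These maps are discontinuous, and their ergodicity for a fixed parameter is left open. The guarantees in [6] that avoid this assumption use a different random map in each layer.

Related work treats the requirements separately. In differentiable sampling, the MH step is removed [7, 8], kept and compensated for in the gradient estimator [9, 10], or replaced by root finding [11]. These methods do not yield a measure-preserving diffeomorphism. In dynamics, Kakutani's skew product [12] makes a random system deterministic by storing an infinite random stream in the state. Smooth ergodic volume-preserving maps are known to exist [13, 14], but carrying them over to a given target [15, 16] requires integrals of its density.

We answer the question affirmatively for all strictly positive $C^\infty$ targets on $\mathbb R^d$. Our contributions are the following.

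1. We turn a smooth involutive MCMC kernel with a step-size parameter into an exactly measure-preserving $C^\infty$ diffeomorphism. Its expected cost under the target is arbitrarily close to one proposal (Theorem 1).
2. We show that two circle-valued variables can replace the random stream. Finitely many measure-preserving diffeomorphisms that are jointly ergodic, each joined to the identity by a smooth measure-preserving path, combine into one explicit mixing diffeomorphism (Theorem 2).
3. We deduce that every such target has a finitely computable mixing diffeomorphism on an augmented space, and hence an asymptotically exact homogeneous MixFlow (Theorem 4 and Corollary 5).
4. We show that the number of evaluations cannot be uniformly bounded if the map is to move the state and depend continuously on the target (Proposition 6).

## 2 Background

Throughout, $\pi=\gamma/Z$ is a probability density on $\mathbb R^d$, "smooth" means $C^\infty$, and $\mathbb T=\mathbb R/\mathbb Z$. We work in exact arithmetic. Fixed functions that do not involve the target, such as the standard normal CDF $F_0$ and its inverse, count as available operations.

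Fix a smooth step function $\eta$ with $\eta=0$ on $(-\infty,0]$, $\eta'>0$ on $(0,1)$, and $\eta(1-t)=1-\eta(t)$. For example, take $\eta(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$.

### 2.1 Homogeneous MixFlows

Let $f$ be a bijection that preserves an augmented target $\bar\pi$. The homogeneous MixFlow with reference $q_0$ has density [1, 6]

$$
\bar q_T=\frac1T\sum_{t=1}^T f^tq_0=\bar\pi\cdot\frac1T\sum_{t=1}^T\frac{q_0}{\bar\pi}\circ f^{-t}. \tag{1}
$$

The constant $Z$ cancels in (1). The map $f$ is *ergodic* if its invariant sets have probability $0$ or $1$. It is *mixing* if $\bar\pi(A\cap f^{-T}A')\to\bar\pi(A)\bar\pi(A')$ for all measurable $A,A'$. Mixing implies ergodicity.

### 2.2 Involutive MCMC

Write $s=(x,v)\in\mathbb R^d\times\mathbb R^m$ and $\hat\pi=\pi\times\mathcal N(0,I_m)$. An involutive kernel [17, 18] proposes $g(s)$, where $g=g^{-1}$, and accepts it with probability $\alpha(r(s))$. Here

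$$
r(s)=\frac{\hat\pi(g(s))}{\hat\pi(s)}|\det\nabla g(s)|,\qquad \alpha(r)=r\,\alpha(1/r).
$$

Since $r\circ g=1/r$, the map $g$ preserves the measure $\alpha(r)\hat\pi$. We use the smooth acceptance function

$$
\alpha(r)=r(1+r^\nu)^{-1/\nu}\ \ge\ 2^{-1/\nu}\min(1,r),\qquad \nu\ge1 .
$$

**Assumption 1.** The function $\gamma$ is smooth, strictly positive and integrable, and $m$ is even. The involutions $g_\epsilon$, $0\le\epsilon\le\epsilon_*$, are jointly smooth in $(\epsilon,s)$, and $g_0(x,v)=(x,-v)$. The position component $x_\epsilon$ of $g_\epsilon$ satisfies $\partial_\epsilon x_\epsilon|_{\epsilon=0}=Cv$ for a fixed matrix $C$ of rank $d$.

For every such $\gamma$ and every $\epsilon_*>0$, the assumption holds for the random-walk involution $(x+\epsilon v,-v)$. It also holds for any fixed number of leapfrog steps followed by a momentum flip, which covers MALA and HMC. If $d$ is odd, append to $v$ a coordinate that only changes sign. One *proposal* means computing $g_\epsilon(s)$ and its ratio $r_\epsilon(s)$ at one point.

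## 3 Measure-preserving diffeomorphisms from involutive MCMC

Following [4–6], we keep the uniform acceptance variable $u$ in the state and divide it by $r$ after a move. We also keep a variable $t$ that controls the proposal. Before proposing, we rearrange the $(t,u)$ plane by area-preserving shears. The shears carry points near or beyond the rejection threshold to values of $t$ at which the proposal is the identity. At those values, accepting and rejecting have the same effect.

**A path of proposals.** For $\tau\in[0,1]$, define a diffeomorphism $h_\tau$ and a function $a_\tau(s)\in(0,1]$ as follows.

- For $\tau\le1/2$, $h_\tau$ fixes $x$ and rotates each pair of coordinates of $v$ by the fraction $\eta(2\tau)$ of a half turn. Set $a_\tau=1-(1-\alpha(1))\eta(2\tau)$.
- For $\tau\ge1/2$, set $h_\tau=g_\epsilon$ and $a_\tau=\alpha(r_\epsilon)$, where $\epsilon=\epsilon_*\eta(2\tau-1)$.

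The two definitions agree to all orders at $\tau=1/2$. Each $h_\tau$ preserves the measure $a_\tau\hat\pi$, and $(h_0,a_0)=(\mathrm{id},1)$.

Fix $\delta\in(0,1/4]$ and an amplitude $\lambda\in[0,1]$. Let $\tau(t)=\lambda\,\eta(t/\delta)\,\eta((1-t)/\delta)$ and $a(s,t)=a_{\tau(t)}(s)$. For $t\in\mathbb R$ and $u>0$, define

$$
M(s,t,u)=\Big(s',\,t,\,u\,\frac{a(s',t)}{a(s,t)}\Big),\qquad s'=h_{\tau(t)}(s). \tag{2}
$$

This is the acceptance branch of the map in [6], applied unconditionally. For $t\notin(0,1)$ we have $a=1$ and $M=\mathrm{id}$.

**Shears.** No lower bound on $a$ is known, so we use one shear for each scale. For $k\ge0$, let

$$
c_k=\delta2^{-k},\qquad \chi(z)=\eta(2-2z),\qquad b_k=a+c_k\,\chi\!\big(a/(2c_k)\big).
$$

Thus $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$, and $b_k$ is a smooth version of $\max(a,c_k)$. Let $\Psi_k$ fix $s$ and send $(t,u)$ to

$$
t'=t-\chi\Big(\frac{b_k(s,t)-u}{c_k}\Big),\qquad u'=u+b_k(s,t')-b_k(s,t). \tag{3}
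$$

This map conserves $b_k-u$, so its inverse is obtained by changing the sign of $\chi$. Writing $\Psi_{<n}=\Psi_{n-1}\circ\dots\circ\Psi_0$, define

$$
\Phi_\lambda=\lim_{n\to\infty}\Psi_{<n}^{-1}\circ M\circ\Psi_{<n}. \tag{4}
$$

The limit is reached after finitely many steps; Appendix A gives pseudocode. The pair $(t,u)$ will be uniform on the fixed domain

$$
\Delta=\{0<u<1,\ 0<t<L(u)\},\qquad L(u)=1+\sum_{k\ge0}\chi\big((1-u)/c_k\big).
$$

Its area satisfies $1\le|\Delta|\le1+2\delta$.

**Theorem 1.** Suppose that Assumption 1 holds.

1. $\Phi_\lambda$ is a smooth diffeomorphism of $\mathbb R^{d+m}\times\Delta$ that preserves $\hat\pi\times\mathrm{Unif}(\Delta)$, and $\Phi_0=\mathrm{id}$. It is jointly smooth in the state, in $\lambda$, and in any finite-dimensional parameter on which $\gamma$ and $g_\epsilon$ depend jointly smoothly.
2. Fix $s$ and draw $(t,u)\sim\mathrm{Unif}(\Delta)$. For every Borel set $E$ not containing $s$, the output $s'$ satisfies
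$$
\mathbb P(s'\in E)=\frac1{|\Delta|}\int_0^1a(s,t)\,\mathbf 1_E\big(h_{\tau(t)}(s)\big)\,dt .
$$
3. The number of proposals used by $\Phi_\lambda$ or its inverse is locally bounded. Its mean under $\hat\pi\times\mathrm{Unif}(\Delta)$ is at most $1+4\delta$.

By part 2, $\Phi_1$ with fresh auxiliary variables performs a lazy involutive MCMC step with a random step size. Each move of the usual MH kernel with step size $\epsilon_*$ keeps at least the fraction $2^{-1/\nu}(1-2\delta)/(1+2\delta)$ of its probability. All proofs are in Appendix C.

From now on we identify $\mathrm{Unif}(\Delta)$ with $\mathcal N(0,I_2)$ through the fixed diffeomorphism

$$
(t,u)\mapsto\Big(F_0^{-1}\big(t/L(u)\big),\ F_0^{-1}\big(|\Delta|^{-1}\textstyle\int_0^uL\big)\Big).
$$

Then $\Phi_\lambda$ acts on $\mathcal W=\mathbb R^{d+m+2}$ and preserves $\mu=\pi\times\mathcal N(0,I_{m+2})$.

## 4 Ergodic variational flows

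### 4.1 A smooth replacement for the random stream

The flows in [6] obtain ergodicity by choosing maps at random. One could instead let a chaotic system make the choice. The standard theory of such systems [19], however, needs the expansion of the driving system to dominate the derivatives of the chosen maps. For a general target these derivatives are unknown and unbounded. The construction below does not need to control them.

**Assumption 2.** $\mu$ is a probability measure on a Euclidean space $\mathcal W$. For $1\le j\le N$ and $\lambda\in[0,1]$, the maps $S_{j,\lambda}$ are $\mu$-preserving diffeomorphisms, jointly smooth in $(\lambda,w)$, with $S_{j,0}=S_{1,\lambda}=\mathrm{id}$. Every function in $L^2(\mu)$ that is invariant under all the maps $S_{j,1}$ is a.e. constant.

Represent $\theta=(\theta_1,\theta_2)\in\mathbb T^2$ in $[-1/2,1/2]^2$, and set

$$
\begin{aligned}
\sigma(\theta_1)&=\lfloor2N\theta_1\rfloor+\eta\big(2N\theta_1-\lfloor2N\theta_1\rfloor\big), & j(\theta_1)&=\max\big(1,\lceil2N|\theta_1|\rceil\big),\\
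\psi(\theta_2)&=\operatorname{sgn}(\theta_2)\big[\eta(10|\theta_2|-1)+\eta(10|\theta_2|-3)\big], & \kappa(\theta_2)&=\eta(10|\theta_2|-2).
\end{aligned}
$$

Define $f(\theta,w)=(\theta',w')$ by

$$
\begin{aligned}
\theta_1'&=\theta_1+\psi(\theta_2) \mod 1,\\
\theta_2'&=\theta_2+\sigma(\theta_1') \mod 1,\\
w'&=S_{j,\kappa(\theta_2')}\circ S_{j,\kappa(\theta_2)}^{-1}(w),\qquad j=j(\theta_1').
\end{aligned} \tag{5}
$$

**Theorem 2.** Under Assumption 2, $f$ is a smooth diffeomorphism of $\mathbb T^2\times\mathcal W$ that preserves $\mathrm{Unif}(\mathbb T^2)\times\mu$ and is mixing.

The update of $\theta$ is a linked twist map, whose ergodic theory is classical [20–22]. The new element is its coupling to $w$. The label $j$ jumps only where $\sigma$ is an integer to all orders, which makes $f$ smooth. In addition, away from finitely many fixed segments of the torus, $f$ acts trivially on $w$ in suitable local coordinates. Stable and unstable curves of the twist map therefore lift to the whole space, however large the derivatives of $S_{j,\lambda}$ may be.

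### 4.2 Homogeneous MixFlows without an ergodicity assumption

It remains to refresh the Gaussian variables smoothly. Split them into pairs $\xi\in\mathbb R^2$. The point $e(\xi)=(F_0(\xi_1)-\tfrac12,\,F_0(\xi_2)-\tfrac12)$ is uniform on an open square. Define two maps, each of which fixes $x$ and acts on every pair:

- $R_\lambda$ rotates $\xi$ by the angle $\lambda|\xi|^2$;
- $Q_\lambda$ rotates $e(\xi)$ by the angle $\lambda\,\eta(1-4|e(\xi)|^2)$, which vanishes outside the inscribed disc.

Both are smooth diffeomorphisms that preserve $\mu$.

**Lemma 3.** Under Assumption 1, the family $(S_{1,\lambda},\dots,S_{4,\lambda})=(\mathrm{id},R_\lambda,Q_\lambda,\Phi_\lambda)$ satisfies Assumption 2.

Inserting this family in (5) gives our main result.

**Theorem 4.** Let $\gamma$ be any strictly positive, integrable, smooth function on $\mathbb R^d$, and choose involutions as in Assumption 1. Let
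$$\bar\pi=\mathrm{Unif}(\mathbb T^2)\times\pi\times\mathcal N(0,I_{m+2}).$$
For all $\epsilon_*>0$, $\nu\ge1$ and $\delta\in(0,1/4]$, the following hold.

1. The map $f$ is a smooth diffeomorphism that preserves $\bar\pi$ and is mixing. It is jointly smooth in parameters, as in Theorem 1.
2. The number of proposals used by $f$ or $f^{-1}$ is locally bounded, and its mean under $\bar\pi$ is at most $(1+4\delta)/2\le1$. The target is not accessed in any other way.
3. Through a fixed change of variables that does not depend on the target, $f$ induces a diffeomorphism of $\mathbb R^{d+m+4}$ with the same properties for $\pi\times\mathcal N(0,I_{m+4})$.

The change of variables in part 3 is not given in closed form, so (5) is the version to implement.

**Corollary 5.** In the setting of Theorem 4, let $q_0$ be any probability density on the augmented space. Then, as $T\to\infty$:

1. $\bar q_T\to\bar\pi$ almost everywhere and in total variation;
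2. $\mathrm{KL}(\bar q_T\|\bar\pi)\to0$, provided that $\mathrm{KL}(q_0\|\bar\pi)<\infty$;
3. $f^Tq_0(A)\to\bar\pi(A)$ for every Borel set $A$, with no averaging over $T$.

### 4.3 Discussion

**Can the number of evaluations be bounded?** Our map occasionally uses several proposals. This cannot be avoided by a map that varies continuously with the target.

Let $\mathcal G=\{e^{-|x|^2/2-\phi(x)}:\phi\in C_c^\infty(\mathbb R^d)\}$. Consider a measurable algorithm that receives a position $x$ and an auxiliary variable $\omega$ with a fixed law $\rho$. It queries $\gamma$ and its derivatives at adaptively chosen points and returns a position $X_\gamma(x,\omega)$.

**Proposition 6.** Suppose that the algorithm makes at most $K$ queries, where $K$ does not depend on $\gamma\in\mathcal G$ or on the input. Suppose also that for every $\gamma\in\mathcal G$:

1. $X_\gamma\sim\pi$ when $(x,\omega)\sim\pi\times\rho$;
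2. for every $\phi\in C_c^\infty$, the map $\lambda\mapsto X_{\gamma e^{-\lambda\phi}}(x,\omega)$ is continuous for a.e. $(x,\omega)$.

Then $X_\gamma(x,\omega)=x$ a.e. for every $\gamma\in\mathcal G$.

**What is not shown.** We prove no convergence rate. The twist map is nearly the identity close to its fixed segments, so the flow need not inherit the mixing time of the underlying kernel. The mean cost bounds are taken under the target. We do not analyze round-off error or report experiments.

## 5 Conclusion

For every strictly positive smooth density on $\mathbb R^d$, an exactly measure-preserving mixing diffeomorphism of an augmented space can be computed from finitely many evaluations. The hypothesis of the homogeneous MixFlow convergence theorem can therefore be met for all such targets, with no tuning and no stored randomness. Whether a map of this kind can also match the convergence rate of its MCMC kernel remains open.

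## A Pseudocode for $\Phi_\lambda$

Given $(s,t,u)$:

1. Store the input and set $k\leftarrow0$.
2. While $t\ge0$ and $a(s,t)-u\le c_k$, apply $\Psi_k$ and increase $k$ by one.
3. If $t\notin(0,1)$, return the stored input.
4. Apply $M$, and let $n\ge0$ be the least index with $c_n<a(s,t)-u$.
5. Apply $\Psi_{n-1}^{-1},\dots,\Psi_0^{-1}$ in this order, and return the result.

For the inverse, replace $M$ by $M^{-1}$.

## B Results from smooth ergodic theory

Let $B$ be a smooth area-preserving diffeomorphism of $\mathbb T^2$. We use two published results.

**Wojtkowski's criterion** [23]. Suppose that $\nabla B$ has nonnegative entries and determinant one. Suppose also that for a.e. $\theta$ there is $n\ge1$ such that all entries of $\nabla B^n(\theta)$ are positive. Then $B$ has a positive Lyapunov exponent a.e.

**Pesin's stable manifold and absolute continuity theorems** [24, Chs. 7–8]. Suppose that $B$ has a positive exponent a.e. Then through every $\theta$ in an invariant set $\Lambda$ of full measure pass two injectively immersed open $C^1$ curves, $W^s(\theta)$ and $W^u(\theta)$. They depend measurably on $\theta$, satisfy $BW^{s/u}(\theta)=W^{s/u}(B\theta)$, and have the following properties.

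- **(P1)** Compact arcs of $W^s$ shrink to length zero under $B^n$ as $n\to\infty$. Compact arcs of $W^u$ do so under $B^{-n}$.
- **(P2)** A set of zero area meets $W^u(\theta)$ in zero length, for a.e. $\theta$.
- **(P3)** Let $E$ be a subset of zero length of a $C^1$ arc $\Gamma$. The set of $\theta\in\Lambda$ for which $W^s(\theta)$ meets $\Gamma$ transversally at a point of $E$ has zero area.

Properties (P2) and (P3) are often stated for local curves on Pesin blocks. The global forms follow by iterating into a block and taking countable unions.

## C Proofs

### C.1 Proof of Theorem 1

**Step 1: the elementary maps.** The definition of $b_k$ gives

$$
a\le b_{k+1}\le b_k\le1,\qquad b_k\ge c_k,\qquad b_k=a\ \text{ wherever } a\ge2c_k. \tag{6}
$$

In the coordinates $(t,z)$ with $z=b_k(s,t)-u$, the map $\Psi_k$ is the shear $(t,z)\mapsto(t-\chi(z/c_k),z)$. It moves only points with $z<c_k$, and these have $u>0$ by (6). Hence $\Psi_k$ is a diffeomorphism of $\{u>0\}$ that preserves $\hat\pi(ds)\,dt\,du$.

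In the coordinates $(s,t,u/a)$, this measure has density $a\hat\pi$, and $M$ changes only $s$, by applying $h_{\tau(t)}$. So $M$ is also a measure-preserving diffeomorphism. It preserves the set $\{u<a\}$.

**Step 2: termination.** Fix an input and write $(s,t_k,u_k)=\Psi_{<k}(s,t_0,u_0)$ and $z_k=b_k(s,t_k)-u_k$. The sequence $t_k$ is nonincreasing. So is $z_k$, because

$$
z_{k+1}=z_k-(b_k-b_{k+1})(s,t_{k+1}). \tag{7}
$$

Call the input *swept* at level $n$ if $t_n<0$, and *settled* at level $n$ if $a(s,t_n)-u_n>c_n$. Both conditions are open. In the settled case, every $\Psi_k$ with $k\ge n$ fixes the current point.

Suppose that the input is never swept. Then $\sum_k\chi(z_k/c_k)<\infty$, so $z_k>0$ for all large $k$. The function $a(s,\cdot)$ is continuous, positive, and equal to $1$ outside $(0,1)$, so it has a positive minimum. Thus $b_k(s,\cdot)=a(s,\cdot)$ for all large $k$. By (7), $z_k=a(s,t_k)-u_k$ is eventually a positive constant, and the input settles.

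**Step 3: smoothness.** Regard $\lambda$ and any parameters as extra coordinates that no map changes. We show that the sequence (4) is eventually constant on a neighborhood of each point.

If the point is swept at level $n$, then so are nearby points. Since $M=\mathrm{id}$ for $t<0$, all terms of (4) from the $n$th on equal the identity there.

If the point is settled at level $n$, take a compact neighborhood $U$ of settled points. On $U$ we have $\Psi_{<k}=\Psi_{<n}$ for $k\ge n$. The set $M\Psi_{<n}(U)$ is a compact subset of $\{u<a\}$, so $\Psi_k$ fixes it pointwise for all large $k$. Hence (4) is eventually constant on $U$.

The same argument applies with $M^{-1}$ in place of $M$. The two limits are therefore smooth and inverse to each other. They preserve the measure, since the change-of-variables identity is local. The argument also bounds the number of levels locally, and with it the number of proposals. When $\lambda=0$, we have $M=\mathrm{id}$ and so $\Phi_0=\mathrm{id}$.

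**Step 4: the domain and the transition law.** Call an input *active* if it settles at some $t\in(0,1)$. All other inputs are fixed by $\Phi_\lambda$.

For an active input, monotonicity gives $t_0>0$ and $z_0>0$, so $u_0<1$. As long as the point stays in $\{t\ge1\}$, we have $b_k=1$ and $z_k=1-u_0$. If $t_0\ge L(u_0)$, it would stay there forever. Thus every active input has $(t_0,u_0)\in\Delta$. The bijection $\Phi_\lambda$ fixes the complement of $\mathbb R^{d+m}\times\Delta$ pointwise, so it restricts to this set. This proves part 1.

Now fix $s$. Each point of $\{0<t<1,\ 0<u<a(s,t)\}$ is fixed by $\Psi_k$ for all large $k$, so it is the settled image of exactly one active input. This correspondence preserves area, because on each piece of a countable partition it equals some $\Psi_{<n}$. Applying (2) proves part 2.

**Step 5: cost.** The forward pass needs at most one proposal for $t_0$, and one for each level $k$ with $t_{k+1}\ne t_k$ and $t_{k+1}\in(0,1)$.

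At such a level $z_k<c_k$. We also have $z_k>0$. Otherwise the shift would equal $1$, so $t_k>1$ and $z_k=1-u_0>0$, a contradiction. Hence $(t_{k+1},u_{k+1})$ lies in $\{0<t<1,\ 0<b_k-u<c_k\}$, which has area $c_k$. The expected number of such levels is at most $\sum_kc_k=2\delta$.

The last proposal of the forward pass also supplies $s'$ and $a(s',t)$, since $r\circ g=1/r$. The backward pass retraces the forward pass of the output, and needs a new proposal only at levels of the kind just counted. Under the target, the output has the same law as the input, so this adds at most $2\delta$ in expectation. The inverse is treated in the same way. ∎

### C.2 Proof of Theorem 2

Write the update of $\theta$ as $B=V\circ H$, where $H$ adds $\psi(\theta_2)$ to $\theta_1$ and $V$ adds $\sigma(\theta_1)$ to $\theta_2$. Accordingly $f=\hat V\circ\hat H$, where $\hat H$ leaves $w$ unchanged. Both $\psi$ and $\sigma$ lift to smooth nondecreasing functions on $\mathbb R$.

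The set $\{\sigma'>0\}$ consists of $2N$ open intervals $P$, and $j$ is constant on each. At their endpoints $\sigma$ is an integer and all its derivatives vanish.

The set $\mathcal A=\{\psi'>0\}$ consists of four open intervals $I$, and $\psi$ is an integer outside $\mathcal A$. On each $I$, $\kappa$ has a constant value $\kappa_I\in\{0,1\}$, and both values occur.

**Step 1: smoothness and invariance.** On each closed strip $\bar P\times\mathbb T$, the $w$-component of $\hat V$ is smooth. On the boundary of the strip it agrees with $w$ to all orders. Hence $\hat V$ is smooth, and so is its inverse, which has the same form with $-\sigma$. Invariance of the measure follows from Fubini's theorem.

**Step 2: parallel paths.** Let $Y$ be the union of the annuli $\mathbb T\times I$ and $P\times\mathbb T$. Its complement consists of finitely many segments, which $H$ and $V$ fix pointwise. For $P$ with label $j$, put $G_P(\theta_2)=S_{j,\kappa(\theta_2)}$. Call a path in $Y\times\mathcal W$ *parallel* if

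- $w$ is locally constant while $\theta\in\mathbb T\times I$, and
- $G_P(\theta_2)^{-1}w$ is locally constant while $\theta\in P\times\mathbb T$.

The two conditions agree on $P\times I$, because $G_P$ is constant on $I$. Thus a path in $Y$ has exactly one parallel lift from each initial $w$.

We claim that $f^{\pm1}$ sends parallel paths to parallel paths. It suffices to check $\hat H$ and $\hat V$ near each $\theta\in Y$, and the same checks apply to their inverses.

- If $\theta_2\in I$, then $\hat H$ preserves both $\mathbb T\times I$ and $w$.
- If $\theta_2\notin\mathcal A$, then $\theta$ lies in some $P\times\mathbb T$ and is fixed by $H$. Under $\hat H$, nearby points remain in $P\times\mathbb T$ with the same $\theta_2$ and $w$.
- If $\theta_1\in P$, then $\hat V$ preserves both $P\times\mathbb T$ and $G_P(\theta_2)^{-1}w$, by (5).
- If $\theta_1$ is an endpoint, then $\theta$ lies in some $\mathbb T\times I$ and is fixed by $V$. Nearby points remain in $\mathbb T\times I$, where $\kappa$ is constant, so $\hat V$ does not change $w$.

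This proves the claim.

**Step 3: stable and unstable curves.** Almost every forward orbit of $B$ enters $\mathbb T\times\mathcal A$. Indeed, until it does, $\theta_1$ is constant and $\theta_2$ rotates by $\sigma(\theta_1)$, which is irrational for a.e. $\theta_1$.

The matrix $\nabla B^n$ is a product of factors

$$
\begin{pmatrix}1&\psi'\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\sigma'&1\end{pmatrix}.
$$

All its entries are positive once one factor has $\psi'>0$ and another has $\sigma'>0$. At a.e. point of $\mathbb T\times\mathcal A$ this already happens for $n=1$. The results of Appendix B therefore apply.

Restrict $\Lambda$ to points of $Y$ that are recurrent in both time directions. Their stable and unstable curves lie in $Y$. For if such a curve contained a fixed point outside $Y$, then by (P1) the orbit would converge to that point, contradicting recurrence.

Lift the curves to $\mathbb R^2$. If the difference of two points has both coordinates nonnegative, then neither coordinate of the difference decreases under $B$. If the coordinates have weakly opposite signs, then neither absolute value decreases under $B^{-1}$. By (P1), stable curves are therefore strictly decreasing graphs, and unstable curves are strictly increasing graphs.

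Let $\ell(\theta)\in(0,\infty]$ be the $\ell^1$-length of the shorter of the two branches of $W^u(\theta)$ issuing from $\theta$. The preceding monotonicity gives $\ell\circ B\ge\ell$. Since $B$ preserves area, equality holds a.e. But if $\theta_2\in\mathcal A$, then $H$ strictly lengthens any finite branch. Thus $\ell=\infty$ a.e. on $\mathbb T\times\mathcal A$. The same argument with $B^{-1}$ and $\sigma'>0$ shows that both stable branches are infinite a.e.

**Step 4: reduction of mixing.** This step follows Coudène's form of the Hopf argument [25]. Let $\mathcal I^s$ consist of the real $L^2$ functions that have a version which is constant on every parallel lift of every stable curve. Define $\mathcal I^u$ in the same way. These subspaces are invariant under $f^{\pm1}$ by Step 2. They are closed, as one sees by taking the limsup of an a.e. convergent subsequence.

Let $\phi\in C_c(Y\times\mathcal W)$, and let $y,y'$ be the ends of a parallel lift of a compact stable arc. Then

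$$
\phi(f^ny)-\phi(f^ny')\to0. \tag{8}
$$

To see this, note that $f^ny$ and $f^ny'$ are the ends of a parallel lift of an arc whose length tends to zero. If either end lies in the compact support of $\phi$ and $n$ is large, then the arc lies in a single annulus. The two ends are then close, by uniform continuity of $G_P^{\pm1}$ on compact sets.

Suppose that $\phi\circ f^{n_i}$ converges weakly, with $n_i\to\infty$. By the Banach–Saks theorem, the limit is an a.e. limit of Cesàro means of a subsequence. By (8), it lies in $\mathcal I^s$. Therefore $F\perp\mathcal I^s$ implies $\langle\phi\circ f^n,F\rangle\to0$. By density this extends to $\phi=F$. Applying the same reasoning to $f^{-1}$, we obtain

$$
\langle F\circ f^n,F\rangle\to0\qquad\text{whenever } F\perp\mathcal I^s \text{ or } F\perp\mathcal I^u .
$$

For such $F$, we have $F\circ f^n\to0$ weakly, as is seen by testing against the functions $F\circ f^i$, $i\in\mathbb Z$, and against their orthogonal complement. The functions with this property form a closed subspace, which must then contain $(\mathcal I^s\cap\mathcal I^u)^\perp$. It remains to prove that every $F\in\mathcal I^s\cap\mathcal I^u$ is constant.

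**Step 5: $F$ does not depend on $\theta$ within $\mathbb T\times I$.** Call $\theta^0\in\mathbb T\times I$ *regular* if all entries of $\nabla B^n(B^{-n}\theta^0)$ are positive for some $n\ge1$. All but finitely many points are regular, as the following two cases show.

- Suppose that $\sigma'(\theta^0_1)>0$. If the backward orbit never met $\psi'>0$, its second coordinate would follow a rotation. That rotation returns to the open set $I$, a contradiction.
- Otherwise $V$ fixes $\theta^0$, and the backward orbit meets $\psi'(\theta_2^0)>0$. Its next factor has $\sigma'>0$ unless $2N\psi(\theta_2^0)\in\mathbb Z$. This excludes only finitely many points.

Let $\theta^0$ be regular. Tangents to unstable curves lie in the closed positive quadrant, up to sign. Pushing them forward by $\nabla B^n$ gives a square $U\subset\mathbb T\times I$, centered at $\theta^0$, in which their slopes lie in a fixed compact subset of $(0,\infty)$.

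By Step 3, for a.e. point of $U$, both curves extend to $\partial U$ in both directions. Stable curves are decreasing. Hence, in a sufficiently small concentric square $U'$, the unstable arc of a.e. $\theta$ and the stable arc of a.e. $\tilde\theta$ cross transversally inside $U$.

Let $F^s$ and $F^u$ be the two versions of $F$. Outside a null set $E\subset\mathbb T^2$, we have $F^s(\theta,\cdot)=F^u(\theta,\cdot)$ in $L^2(\mu)$. By (P2), we can choose $\theta\in U'$ whose unstable arc $\Gamma$ across $U$ meets $E$ in zero length. By (P3), for a.e. $\tilde\theta\in U'$, the stable arc crosses $\Gamma$ at a point $\theta^*\notin E$. Parallel lifts over $U$ have constant $w$, so

$$
F^s(\tilde\theta,\cdot)=F^s(\theta^*,\cdot)=F^u(\theta^*,\cdot)=F^u(\theta,\cdot).
$$

Thus $\theta\mapsto F(\theta,\cdot)$ is a.e. constant near each regular point. An annulus with finitely many points removed is connected. It follows that $F(\theta,w)=F_I(w)$ a.e. over $\mathbb T\times I$, for some $F_I\in L^2(\mu)$.

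**Step 6: $F$ is constant.** Step 5 also applies to $F\circ f$ and yields functions $\tilde F_I$.

Take intervals $I,J$ of $\mathcal A$ and an interval $P$ with label $j$. The map $H$ preserves $\mathbb T\times I$, and $\sigma$ increases by one across $P$. So the set of $\theta\in\mathbb T\times I$ with $B\theta\in P\times J$ is nonempty and open. On this set, (5) gives

$$
\tilde F_I=F_J\circ S_{j,\kappa_J}\circ S_{j,\kappa_I}^{-1}\qquad\mu\text{-a.e.}
$$

Taking $j=1$ shows that all the $\tilde F_I$ and $F_J$ are the same function. Taking $\kappa_I=0$ and $\kappa_J=1$ shows that this function is invariant under every $S_{j,1}$. By Assumption 2, it is a constant $c$.

Thus $F$ and $F\circ f$ equal the same constant over $\mathbb T\times\mathcal A$. Applying this to $F\circ f^{-1},F\circ f^{-2},\dots$ shows that each of them equals $c$ there. Since a.e. forward orbit enters $\mathbb T\times\mathcal A$, we conclude that $F=c$ a.e. ∎

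### C.3 Proof of Lemma 3

Only the last condition of Assumption 2 needs proof. Let $F\in L^2(\mu)$ be invariant under $R_1$, $Q_1$ and $\Phi_1$.

Given $x$ and the radii of all pairs, $R_1$ is a rotation of a torus. For a.e. choice of radii, its angles and a full turn are rationally independent, so this rotation is ergodic. The same holds for $Q_1$ on those pairs for which $|e|<1/2$.

Now fix almost any values of all variables except one pair $\xi$. Then $F$ is a.e. a function of $|\xi|^2$. On $\{|e(\xi)|<1/2\}$ it is also a.e. a function of $|e(\xi)|^2$. We have

$$
\nabla|e|^2=2\big(\xi_1\,\varkappa(\xi_1),\ \xi_2\,\varkappa(\xi_2)\big),\qquad \varkappa(z)=F_0'(z)\,\frac{F_0(z)-1/2}{z},
$$

and $\varkappa$ is strictly decreasing in $|z|$. So $(|\xi|^2,|e|^2)$ are local coordinates wherever $0<|\xi_2|<|\xi_1|$. Every circle centered at the origin contains such a point with $|e|<1/2$, close to the first axis. A function of one coordinate that a.e. equals a function of the other is constant. Hence $F$ is locally a.e. constant as a function of the radius, and so it does not depend on $\xi$. This holds for each pair, so $F=F(x)$.

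By Theorem 1(2) and positivity of $a$, there are arbitrarily small $\epsilon>0$ for which $F(x_\epsilon(x,v))=F(x)$ for a.e. $(x,v)$. By Assumption 1, $(x_\epsilon-x)/\epsilon\to Cv$ in $C^1$ on compact sets.

Fix $x^0$. For small $\epsilon$, the map $(x,v)\mapsto(x,x_\epsilon)$ is then a submersion on $\{|x-x^0|<1,\ |v|<1\}$, and its image contains a neighborhood of $(x^0,x^0)$. Under a submersion, subsets of the image of positive measure have preimages of positive measure. Hence $F(x)=F(x')$ for a.e. pair near $(x^0,x^0)$. So $F$ is locally a.e. constant on $\mathbb R^d$, and therefore a.e. constant. ∎

### C.4 Proof of Theorem 4

Part 1 follows from Theorems 1 and 2 and Lemma 3. Step 1 of Appendix C.2 holds jointly in any parameters.

For part 2, the target is used only when $j=4$, which has probability $1/4$. In that case (5) applies one map $\Phi_\lambda^{-1}$ and one map $\Phi_{\lambda'}$. Given $\theta$, each receives an input with law $\mu$. Theorem 1(3) gives the bound, and the same count applies to $f^{-1}$.

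For part 3 we use Katok's passage from the torus to the sphere [13]. The functions $\psi,\sigma$ are odd and $j,\kappa$ are even. So $f$ descends to $(\mathbb T^2/\pm)\times\mathcal W$, and $\mathbb T^2/\pm$ is a sphere with four cone points.

At each point of $\{0,1/2\}^2$, take a centered complex coordinate $z$ and use $z^2/|z|$ as a chart on the quotient. This gives a smooth sphere on which area has a smooth positive density. Near these points $f$ does not change $w$, and $B-\mathrm{id}$ vanishes to all orders at $z=0$. The derivatives of the chart and of its local inverses grow at most polynomially in $1/|z|$. Hence the induced map and its inverse are smooth there.

By Moser's theorem [16], two smooth positive probability densities on the sphere are related by a diffeomorphism. We may therefore take the sphere to be round and uniform. Remove one of the four fixed points, and map the remainder radially onto the standard Gaussian plane. None of these maps depends on the target. The resulting diffeomorphism is a measure-preserving factor of $f$, so it is mixing, and it has the same cost. ∎

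### C.5 Proof of Corollary 5

Since $\bar\pi>0$, the ratio $\varrho=q_0/\bar\pi$ lies in $L^1(\bar\pi)$. By Birkhoff's theorem for $f^{-1}$, the average in (1) converges to $1$ a.e. and in $L^1$. This is the argument of [6], and it proves part 1.

If $\varrho$ is bounded, the average also converges in $L^2$, and $\mathrm{KL}\le\chi^2$ gives part 2. In general, write $q_0=(1-p)q'+p\,q''$, where $q'$ and $q''$ are $q_0$ conditioned on $\{\varrho\le K\}$ and $\{\varrho>K\}$. The divergence is convex and is unchanged by $f$. Hence

$$
\limsup_{T\to\infty}\mathrm{KL}(\bar q_T\|\bar\pi)\le p\,\mathrm{KL}(q''\|\bar\pi)=\int_{\varrho>K}\varrho\log\varrho\,d\bar\pi-p\log p .
$$

The right side tends to zero as $K\to\infty$.

Finally, $f^Tq_0(A)=\int\varrho\cdot(\mathbf 1_A\circ f^T)\,d\bar\pi$. Part 3 follows from mixing, after approximating $\varrho$ in $L^1$ by simple functions. ∎

### C.6 Proof of Proposition 6

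List the input position $y_0=x$, the query points $y_1,\dots,y_K$ (padded with repetitions if needed), and the output $y_{K+1}=X_\gamma$. Each entry is determined by the input and the answers at earlier entries.

Let $J_\gamma$ be the first index at which the output appears in this list. Let $J$ be the largest essential supremum of $J_\gamma$ over $\gamma\in\mathcal G$. It exists because $J_\gamma\le K+1$. All the measures $\pi\times\rho$ have the same null sets, and we must show that $J=0$.

Suppose that $J\ge1$, and choose $\gamma$ for which $J_\gamma=J$ with positive probability. Among the balls with rational center and radius there is one, $U$, with the following property. On a set $E$ of inputs of positive measure, $y_J\in U$, while $y_0,\dots,y_{J-1}$ lie outside the closed concentric ball of twice the radius.

Choose a smooth $\phi$ supported in the larger ball and equal to $1$ on $U$, and put $\gamma_\lambda=\gamma e^{-\lambda\phi}$. By induction, the entries $y_0,\dots,y_J$ do not depend on $\lambda$ on $E$. By maximality of $J$, for a.e. input in $E$ the output belongs to this finite set for all rational $\lambda$. Continuity in $\lambda$ then forces the output to equal $y_J\in U$ for all $\lambda$.

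Invariance of $\gamma_\lambda$ now gives

$$
e^{-\lambda}\int_U\gamma=\int_U\gamma_\lambda\ \ge\ \int_E\gamma_\lambda(x)\,dx\,\rho(d\omega)=\int_E\gamma(x)\,dx\,\rho(d\omega)>0 .
$$

The left side tends to zero as $\lambda\to\infty$, a contradiction. ∎
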